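# Limit Laws and Exact Rates in the Central Limit Theorem for Predictive Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let the predictive distributions of $(X_n)$ satisfy $a_{n+1}=q_na_n+(1-q_n)\alpha(X_{n+1})$, where $\alpha$ is a regular conditional distribution for the law of $X_1$, the $q_n\in(0,1)$ are constants and $\sum_n(1-q_n)^2<\infty$. Put $\mu=\lim_n a_n$, $d_n^{-2}=\sum_{k\ge n}(1-q_k)^2$ and $L_n=d_n^3\sum_{k\ge n}(1-q_k)^3$. Berti, Pratelli and Rigo proved a central limit theorem for $D_n(f)=d_n\{a_n(f)-\mu(f)\}$, with $f$ bounded, under a condition equivalent to $L_n\to0$. They left open whether the conditional laws converge almost surely. We show that, for bounded nontrivial $f$, $D_n(f)$ converges stably if and only if $L_n$ converges, and that the limit is Gaussian if and only if $L_n\to0$. Whenever $L_n$ converges, the conditional laws converge almost surely to an explicit limit for every square integrable $f$. For bounded nontrivial $f$, their Kolmogorov distance from the Gaussian family has exact order $L_n+1/d_n$, almost surely on the event that the limit variance is positive. For power-law weights we add a one-term Edgeworth expansion.

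**Keywords:** almost sure conditional convergence; Berry–Esseen bound; conditional identity in distribution; Edgeworth expansion; predictive distribution; stable convergence

**MSC:** 60F05; 60G25; 60G09; 62F15

## 1. Introduction

Throughout, $(\Omega,\mathcal A,P)$ is a probability space, $S$ is a Borel subset of a Polish space with Borel $\sigma$-field $\mathcal B$, and $F$ is the class of bounded Borel functions $S\to\mathbb R$. We write $Q(f)$ for the integral of $f$ with respect to a measure $Q$, and $\widehat Q$ for the characteristic function of a law $Q$ on $\mathbb R^p$.

Given $S$-valued random variables $X_1,X_2,\dots$, let
$$\mathcal F_n=\sigma(X_1,\dots,X_n),\qquad a_n=P(X_{n+1}\in\cdot\mid\mathcal F_n),\qquad \nu=a_0,$$
where $\mathcal F_0$ is trivial. We work with the model of [1,2]. There are constants $q_n\in(0,1)$ and a kernel $\alpha$ on $(S,\mathcal B)$ such that, with $r_n=1-q_n$,
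$$a_{n+1}=q_na_n+r_n\,\alpha(X_{n+1})\quad\text{a.s. for all }n\ge0,\tag{1}$$
$$\alpha\text{ is a regular conditional distribution for }\nu\text{ given a }\sigma\text{-field }\mathcal G\subset\mathcal B,\tag{2}$$
$$\sum_nr_n^2<\infty.\tag{3}$$
These three conditions are in force in the whole paper. By (1)–(2), the sequence $(X_n)$ is conditionally identically distributed. Hence there is an $\mathcal F_\infty$-measurable random probability measure $\mu$ with
$$a_n(f)=E\{\mu(f)\mid\mathcal F_n\}\xrightarrow{a.s.}\mu(f)\tag{4}$$
for each $f\in F$; see ([1], Sections 2–3). By monotone convergence, (4) extends to every $\nu$-integrable $f$.

Let $f:S\to\mathbb R^p$ be Borel with $\nu(|f|^2)<\infty$. Define
$$d_n=\Big(\sum_{k\ge n}r_k^2\Big)^{-1/2},\qquad D_n(f)=d_n\{a_n(f)-\mu(f)\},\qquad K_n=P(D_n(f)\in\cdot\mid\mathcal F_n).$$
Set $g(x)=\alpha(x)(f)$, with $g=0$ on the $\nu$-null set where the integral is undefined. Call $f$ *nontrivial* if $g$ is not $\nu$-a.s. constant. Let
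$$\eta_n=\text{law of }a_n(f)-g\text{ under }a_n,\qquad \eta=\text{law of }\mu(f)-g\text{ under }\mu .$$
Their covariance matrices are denoted by $\Sigma_n$ and $\Sigma$, or by $\sigma_n^2$ and $\sigma^2$ if $p=1$.

Berti, Pratelli and Rigo ([1], Theorem 1) assume in addition that
$$d_n\sup_{k\ge n}r_{k-1}\to0.\tag{5}$$
They prove that $K_n(\varphi)\to\mathcal N(0,\sigma^2)(\varphi)$ in probability for $f\in F$ and $\varphi\in C_b(\mathbb R)$, and that $D_n(f)\to\mathcal N_p(0,\Sigma)$ stably for bounded $\mathbb R^p$-valued $f$.

Our purpose is to remove (5), to find all possible limits, and to determine the error of the Gaussian approximation. The answers are given by two numerical sequences,
$$L_n=d_n^3\sum_{k\ge n}r_k^3\qquad\text{and}\qquad\rho_n=L_n+\frac{3}{2d_n}.\tag{6}$$
Let $\Gamma_1=\mathcal N_p(0,\Sigma)$. For $0\le\lambda<1$, let $\Gamma_\lambda$ be the random law of
$$\sqrt{1-\lambda^2}\,\sum_{j\ge0}\lambda^j\xi_j,\qquad\xi_0,\xi_1,\dots\text{ i.i.d. with law }\eta\quad(0^0=1).$$
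Theorem 1 shows that, if $L_n$ converges, then $K_n\to\Gamma_\lambda$ weakly a.s. for an explicit $\lambda$. If $L_n$ does not converge, then $D_n(f)$ has no stable limit for any nontrivial $f\in F$. Theorem 2 shows that, for nontrivial $f\in F$ and a.s. on $\{\sigma>0\}$, the distance of $K_n$ from the Gaussian laws has exact order $\rho_n$. Theorem 3 identifies the leading error term when, in addition, $r_n\sim cn^{-b}$.

The following remarks put these results in context.

(i) Condition (5) is equivalent to $L_n\to0$. It is left open in ([1], Section 3) whether $K_n(\varphi)$ converges a.s. under (5). Theorem 1 answers this affirmatively, also for unbounded and vector-valued $f$ with $\nu(|f|^2)<\infty$. It also shows that (5) is necessary for a Gaussian stable limit when $f\in F$ is nontrivial.

(ii) Almost sure conditional CLTs go back to Crimaldi [3]. Related results are in [4] for species sampling sequences, and in [5] for Newton's algorithm under additional conditions on the weights. Recent predictive CLTs, which go beyond conditional identity in distribution, are in [6,7]. These papers treat other or wider classes of sequences and give sufficient conditions for Gaussian limits. For general $q_n$, we know of no earlier necessary and sufficient condition for convergence, and of no earlier exact rate.

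(iii) The term $L_n$ is the Lyapunov ratio that would govern independent summands. The term $3/(2d_n)$ is caused by reinforcement and can be much larger; see Example 1. The lower bound in Theorem 2 involves no assumption on the skewness of $\eta$, and it holds for every choice of Gaussian mean and variance.

(iv) From a Bayesian viewpoint, $K_n$ is the rescaled posterior law of $\mu(f)$. The upper bound in Theorem 2 holds for every $n$ and depends only on the model and on $X_1,\dots,X_n$. It therefore controls the error in the posterior probability of Gaussian credible ellipsoids, although its numerical constant is large.

(v) Several ideas come from earlier work. Lemma 3 starts from a conditional form of the representation $\mu=\sum_jV_j\delta_{Y_j}$, obtained in [2,8] for $\alpha(x)=\delta_x$ under further assumptions. Conditioning on random weights and then comparing a normal mixture with a normal law is the strategy of Hu [9] for step-reinforced random walks. Series like the one defining $\Gamma_\lambda$ occur in stable limit theorems with exponential norming ([10], Chapter 8). The use of a conditional CLT to exclude atoms comes from urn theory [11]; see also Pemantle [12] for two-color urns with time-dependent weights.

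## 2. Preliminaries

Random vectors $Z_n$ converge *stably* to a random probability measure $K$ on $\mathbb R^p$ if
$$E\{1_H\varphi(Z_n)\}\to E\{1_HK(\varphi)\}\qquad\text{for all }H\in\mathcal A,\ \varphi\in C_b(\mathbb R^p).$$
The limit is a.s. unique. If $K_n\to K$ weakly a.s. along a nonrandom subsequence, then $D_n(f)\to K$ stably along it. Indeed, $D_n(f)$ and $K$ are $\mathcal F_\infty$-measurable, and $P(H\mid\mathcal F_n)\to P(H\mid\mathcal F_\infty)$ in $L^1$. Hence
$$E\{1_H\varphi(D_n(f))\}=E\{P(H\mid\mathcal F_n)K_n(\varphi)\}+o(1)\to E\{1_HK(\varphi)\}.$$

We next eliminate the kernel. The function $g$ is a version of $E_\nu(f\mid\mathcal G)$. By (2), $\alpha(\cdot)(g\in B)=1_B(g)$ $\nu$-a.s. for each Borel $B\subset\mathbb R^p$. Using a countable generating $\pi$-system, we get $\alpha(x)\circ g^{-1}=\delta_{g(x)}$ for $\nu$-almost all $x$. Each $X_k$ has law $\nu$, so $\theta_k=a_k\circ g^{-1}$ satisfies, a.s.,
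$$\theta_{k+1}=q_k\theta_k+r_k\delta_{g(X_{k+1})},\qquad P(g(X_{k+1})\in\cdot\mid\mathcal F_k)=\theta_k.\tag{7}$$
Since $\nu(f)=\nu(g)$, induction gives $a_k(f)=a_k(g)$ a.s., and so $\mu(f)=\mu(g)$ a.s. Thus $\eta_k$ and $\eta$ are centered. We write $\psi_k$ and $\psi$ for their characteristic functions. By (1),
$$D_n(f)=\sum_{k\ge n}w_{n,k}\zeta_k,\qquad w_{n,k}=d_nr_k,\qquad\zeta_k=a_k(f)-g(X_{k+1}),\tag{8}$$
where $\sum_kw_{n,k}^2=1$ and $\zeta_k$ has conditional law $\eta_k$ given $\mathcal F_k$.

Suppose $f\in F$ is nontrivial. Then $\sigma_n>0$ a.s., because $a_n\ge q_0\cdots q_{n-1}\nu$. Also $E\sigma_{k+1}^2=(1-r_k^2)E\sigma_k^2$, so that $E\sigma^2=\sigma_0^2\prod_k(1-r_k^2)>0$. In particular, $P(\sigma>0)>0$.

For $f\in F$, let $\kappa_m$ be the $m$-th cumulant of $\eta$. On $\{\sigma>0\}$, some $\kappa_m$ with $m\ge3$ is nonzero, since $\eta$ has compact support and Gaussian laws are determined by their moments.

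Finally, put $L_{n,m}=\sum_{k\ge n}w_{n,k}^m$ and $w_n^*=\sup_{k\ge n}w_{n,k}$. Then $L_n=L_{n,3}$ and
$$(w_n^*)^3\le L_n\le w_n^*,\qquad(d_n/d_{n+1})^2=1-w_{n,n}^2.$$
The quantity in (5), at index $n+1$, equals $w_n^*d_{n+1}/d_n$. Hence (5) holds if and only if $L_n\to0$.

We need three lemmas. The symbols $\mathsf P$ and $\mathsf E$ refer to auxiliary variables, constructed with $\omega\in\Omega$ fixed.

**Lemma 1.** *If $\nu(|f|^2)<\infty$, then almost surely*
$$\widehat K_n(t)-\prod_{k\ge n}\psi(w_{n,k}t)\to0\qquad\text{for all }t\in\mathbb R^p.\tag{9}$$
*Let $f\in F$ and let $\omega$ satisfy (9). Along any subsequence on which $L_{n,m}\to L_{\infty,m}$ for every $m\ge2$, $K_n$ converges weakly to a centered law with cumulants $\kappa_mL_{\infty,m}$.*

**Proof.** By (4), a.s. $\eta_k\to\eta$ weakly and the second moments converge. There are then $\xi_k\sim\eta_k$ and $\xi\sim\eta$ with $\mathsf E|\xi_k-\xi|^2\to0$. These vectors are centered, and the derivative of $e^{ix}-ix$ is bounded by $|x|$. Therefore
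$$\varepsilon_k:=\sup_{u\ne0}\frac{|\psi_k(u)-\psi(u)|}{|u|^2}\le\mathsf E\{|\xi_k-\xi|(|\xi_k|+|\xi|)\}\to0 .$$
Define $\varepsilon_{k,n}$ in the same way, with $\psi_n$ in place of $\psi$. For $k\ge n$, let
$$A_k=E\Big\{\exp\Big(i\sum_{n\le j<k}w_{n,j}\,t\cdot\zeta_j\Big)\Bigm|\mathcal F_n\Big\}\prod_{j\ge k}\psi_n(w_{n,j}t).$$
By (8), $A_k\to\widehat K_n(t)$ as $k\to\infty$. Conditioning on $\mathcal F_k$ gives $|A_{k+1}-A_k|\le|t|^2w_{n,k}^2E(\varepsilon_{k,n}\mid\mathcal F_n)$. Hence
$$\Big|\widehat K_n(t)-\prod_{k\ge n}\psi(w_{n,k}t)\Big|\le|t|^2\Big\{\varepsilon_n+\sup_{k\ge n}E(\varepsilon_{k,n}\mid\mathcal F_n)\Big\}.$$
By continuity, this holds a.s. for all $t$ simultaneously.

Put $M=\mu(|g|^2)$ and $M_k=a_k(|g|^2)=E(M\mid\mathcal F_k)$. We have both $\varepsilon_{k,n}\le\varepsilon_k+\varepsilon_n$ and $\varepsilon_{k,n}\le(M_k+M_n)/2$. Thus, for $l\le n\le k$ and $N\in\mathbb N$,
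$$\varepsilon_{k,n}\le \Big(N\wedge2\sup_{j\ge l}\varepsilon_j\Big)+(M_k-N)^++(M_n-N)^+.$$
Jensen's inequality and martingale convergence yield
$$\limsup_n\,\sup_{k\ge n}E(\varepsilon_{k,n}\mid\mathcal F_n)\le \Big(N\wedge2\sup_{j\ge l}\varepsilon_j\Big)+2(M-N)^+\quad\text{a.s.}$$
Letting $l\to\infty$ and then $N\to\infty$ proves (9). This last step adapts an argument of Blackwell and Dubins [13].

If $f\in F$, the product in (9) is the characteristic function of $\sum_kw_{n,k}\xi_k$, with $\xi_k$ i.i.d. of law $\eta$. These sums have cumulants $\kappa_mL_{n,m}$, and they are uniformly sub-Gaussian by Hoeffding's inequality. The method of moments gives the second assertion. $\square$

For an integer $m\ge3$, define
$$\ell_m(\lambda)=\frac{(1-\lambda^2)^{m/2}}{1-\lambda^m}\quad(0\le\lambda<1),\qquad\ell_m(1)=0 .$$
On $(0,1)$, its logarithmic derivative is $m(\lambda^{m-1}-\lambda)/\{(1-\lambda^2)(1-\lambda^m)\}<0$. So $\ell_m$ is a continuous decreasing bijection of $[0,1]$.

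**Lemma 2.** *Suppose $L_{n,m}\to\ell_m(\lambda)$ for some $m\ge3$ and $\lambda\in[0,1]$. Then $L_n\to\ell_3(\lambda)$, and the product in (9) converges to $\widehat\Gamma_\lambda(t)$ for all $t$.*

**Proof.** If $\lambda=1$, then $L_n\le w_n^*\le L_{n,m}^{1/m}\to0$, and it suffices to use $\psi(u)=1-u^\top\Sigma u/2+o(|u|^2)$.

Let $\lambda<1$ and $\lambda_n=d_n/d_{n+1}$. Since
$$L_{n,m}=(1-\lambda_n^2)^{m/2}+\lambda_n^mL_{n+1,m},$$
every limit point $x<1$ of $(\lambda_n)$ satisfies $\ell_m(x)=\ell_m(\lambda)$. The only possible limit points are thus $\lambda$ and $1$. Put $I=\{k:\lambda_k<(1+\lambda)/2\}$. Then $\lambda_k\to\lambda$ along $I$, while $w_{k,k}\to0$ along its complement.

Let $\tau(n)=\inf\{k\ge n:k\in I\}$. As $w_{n,k}\le w_{k,k}$,
$$\sum_{n\le k<\tau(n)}w_{n,k}^m\le\sup_{k\ge n,\,k\notin I}w_{k,k}\to0\qquad(\sup\emptyset=0).$$
Since $\ell_m(\lambda)>0$, the set $I$ is infinite. Moreover, $L_{n,m}=o(1)+(d_n/d_{\tau(n)})^mL_{\tau(n),m}$, which forces $d_n/d_{\tau(n)}\to1$.

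Let $\tau_0<\tau_1<\cdots$ be the elements of $I\cap[n,\infty)$, so that $\tau_{j+1}=\tau(\tau_j+1)$. By induction on $j$, we have $d_n/d_{\tau_j}\to\lambda^j$ as $n\to\infty$. Consequently,
$$w_{n,\tau_j}=(d_n/d_{\tau_j})\,w_{\tau_j,\tau_j}\to\lambda^j\sqrt{1-\lambda^2}.$$
For fixed $J$, the sum of $w_{n,k}^2$ over $k\notin\{\tau_0,\dots,\tau_{J-1}\}$ therefore tends to $\lambda^{2J}$. These indices contribute at most $\lambda^{2J}+o(1)$ to $L_n$. Deleting them changes the product by at most $|t|^2\operatorname{tr}(\Sigma)\{\lambda^{2J}+o(1)\}$. Let $n\to\infty$ and then $J\to\infty$. $\square$

Lemma 1 is too crude to give rates. For those, we use an exact representation with random weights.

**Lemma 3.** *For each $n$, there is a random sequence $V=(V_j:j\ge n)$ with $V_j\ge0$ and $\sum_jV_j\le1$, whose law depends only on $(q_k:k\ge n)$, such that a.s.*
$$K_n=\text{law of }\ d_n\sum_jV_j\xi_j,$$
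*where the $\xi_j$ are i.i.d. with law $\eta_n$ and independent of $V$. The variables $W_m=\sum_j(d_nV_j)^m$ have the following properties.*

*(a) $\mathsf EW_3\le\rho_n$, and $\mathsf EW_3/\rho_n\to1$ as $n\to\infty$.*

*(b) If $\rho_n\le1$, then $|\mathsf EW_2-1|\le\rho_n^2$, $\ \mathsf E(W_2-1)^2\le3\rho_n^2$ and $\mathsf EW_4\le8\rho_n^{4/3}$.*

*(c) If $w_n^*=O(\rho_n)$, then $\mathsf P(W_3>2\rho_n)=O(\rho_n^2)$.*

**Proof.** Let $(\mathbf e_j:j\ge n)$ be the unit vectors of $\ell^2$, and set $v(n)=0$. At each step $k\ge n$, given the past, choose $J_k=j$ with probability $v_j(k)$ for $n\le j<k$, and $J_k=k$ with the remaining probability. Then set
$$v(k+1)=q_kv(k)+r_k\mathbf e_{J_k}.$$
The increment $r_k\{\mathbf e_{J_k}-v(k)\}$ has conditional mean $r_kq_n\cdots q_{k-1}\mathbf e_k$. These means are orthogonal in $\ell^2$. The centered increments are martingale differences with second moments at most $r_k^2$. By (3), $v(k)$ has a limit $V$ with $\mathsf E\|v(k)-V\|^2\to0$.

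Let $(Y_j:j\ge n)$ be i.i.d. with law $\theta_n$ and independent of $(J_k)$. Define
$$\tilde\theta_k=\Big(1-\sum_jv_j(k)\Big)\theta_n+\sum_jv_j(k)\delta_{Y_j}.$$
Then $\tilde\theta_n=\theta_n$ and $\tilde\theta_{k+1}=q_k\tilde\theta_k+r_k\delta_{Y_{J_k}}$. Given $(J_i,Y_i:n\le i<k)$, the law of $Y_{J_k}$ is $\tilde\theta_k$. By (7), the law of $(\tilde\theta_k)_{k\ge n}$ is the conditional law of $(\theta_k)_{k\ge n}$ given $\mathcal F_n$.

Taking means, $a_n(f)-a_k(f)$ is conditionally distributed as $\sum_jv_j(k)\xi_j$, where $\xi_j=a_n(f)-Y_j$. The representation follows, because
$$\mathsf E\Big|\sum_j(v_j(k)-V_j)\xi_j\Big|^2=\operatorname{tr}(\Sigma_n)\,\mathsf E\|v(k)-V\|^2\to0 .$$

We turn to the moments. Write
$$s=1/d_n,\qquad\rho=\rho_n,\qquad t_m=\sum_{k\ge n}r_k^m,\qquad u_k=\sum_{n\le i<k}r_i^2 .$$
Note that $s^3\rho=t_3+\frac32s^4$ and $s\le\frac23\rho$. For $m\ge2$, put $Q_m(k)=\sum_jv_j(k)^m$ and $e_m=\sup_k\mathsf EQ_m(k)$. The variables $Q_m(k)$ are bounded by $1$ and converge in probability to $s^mW_m$.

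For $i\ge1$, the variable $U_k=v_{J_k}(k)$ has conditional $i$-th moment $Q_{i+1}(k)$. Expanding
$$Q_m(k+1)=q_k^mQ_m(k)+(q_kU_k+r_k)^m-(q_kU_k)^m$$
thus gives
$$Q_m(k+1)=\pi_{m,k}Q_m(k)+\sum_{i=2}^{m-1}\binom mir_k^iq_k^{m-i}Q_{m-i+1}(k)+r_k^m+N_m(k).\tag{10}$$
Here $\pi_{m,k}=q_k^m+mr_kq_k^{m-1}$ lies in $[1-\binom m2r_k^2,1]$, with $\pi_{2,k}=1-r_k^2$. The $N_m(k)$ are martingale differences, and
$$N_2(k)=2r_kq_k\{U_k-Q_2(k)\},$$
$$N_3(k)=3r_kq_k^2\{U_k^2-Q_3(k)\}+3r_k^2q_k\{U_k-Q_2(k)\}.$$
Taking expectations in (10) and summing over $k$,
$$e_m\le t_m+\sum_{i=2}^{m-1}\binom mit_ie_{m-i+1}.\tag{11}$$

For $m=2$, (10) gives
$$\mathsf EQ_2(k)=1-\prod_{n\le i<k}(1-r_i^2)\in[u_k-s^4/2,\ u_k].$$
Since $\sum_kr_k^2u_k=(s^4-t_4)/2$, the case $m=3$ of (10) gives $e_3\le t_3+\frac32s^4=s^3\rho$. It also gives
$$\mathsf EQ_3(k+1)-\mathsf EQ_3(k)\ge r_k^3+3r_k^2(u_k-s^4/2-r_ks^2)-3r_k^2s^3\rho .$$
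Summing over $k$ and using $t_4\le st_3$, we get $\mathsf EW_3\ge\rho(1-\frac32s-6s^2)$. As $s\to0$ when $n\to\infty$, (a) follows.

Again by (10),
$$\operatorname{Var}Q_2(k)\le\sum_i\mathsf EN_2(i)^2\le4s^2e_3\le4s^5\rho.$$
Hence $|\mathsf EW_2-1|\le s^2/2$ and $\mathsf E(W_2-1)^2\le4s\rho+s^4/4$. By (11) and $t_4\le t_3^{4/3}$, we have $\mathsf EW_4\le\rho^{4/3}+10s\rho$. These bounds imply (b).

For (c), put $z=s\rho$ and let $C$ denote constants independent of $n$. Then $s^2\le z$, and the assumption gives $t_i\le Cs^2z^{i-2}$ for $2\le i\le5$. By (11) and induction, $e_m\le Cs^2z^{m-2}$ for $2\le m\le5$. By (10), $s^3W_3\le s^2z+R$, where
$$R=3\sum_kr_k^2\{Q_2(k)-\mathsf EQ_2(k)\}+\sum_kN_3(k).$$
Minkowski's inequality for the first sum and orthogonality for the second yield
$$\mathsf ER^2\le C(s^9\rho+s^2e_5+t_4e_3)\le Cs^4z^3 .$$
Therefore $\mathsf P(W_3>2\rho)\le\mathsf P(R>s^2z)\le Cz\le C\rho^2$. $\square$

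We also use the following result of Raič ([14], Theorem 1.1). If $(Z_j)$ is a countable family of independent centered vectors in $\mathbb R^p$ whose covariance matrices sum to $I_p$, then for every convex Borel set $A$,
$$\Big|\mathsf P\Big(\sum_jZ_j\in A\Big)-\mathcal N_p(0,I_p)(A)\Big|\le(42p^{1/4}+16)\sum_j\mathsf E|Z_j|^3.\tag{12}$$

## 3. Main Results

We begin with the description of the limits. If $F$ contains no nontrivial function, then $(X_n)$ is i.i.d. and $D_n=0$, so we leave that case aside.

**Theorem 1.** *Assume (1)–(3) and that $F$ contains a nontrivial function. The following are equivalent.*

*(a) $L_n$ converges.*

*(b) There is $\lambda\in[0,1]$ such that $K_n\to\Gamma_\lambda$ weakly a.s., for each $p\ge1$ and each Borel $f:S\to\mathbb R^p$ with $\nu(|f|^2)<\infty$.*

*(c) $D_n(f)$ converges stably for some nontrivial $f\in F$.*

*In that case, (b) holds with the unique $\lambda$ such that $\ell_3(\lambda)=\lim_nL_n$, and $D_n(f)\to\Gamma_\lambda$ stably. For nontrivial $f\in F$, the limit is a.s. Gaussian (possibly degenerate) if and only if (5) holds.*

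**Proof.** Lemmas 1 and 2 show that (a) implies (b) with the stated $\lambda$. As noted in Section 2, (b) implies stable convergence, and hence (c).

Assume (c). Since $P(\sigma>0)>0$, there is $m\ge3$ with $P(\kappa_m\ne0)>0$. Let $x$ and $y$ be limit points of $L_{n,m}$. By a diagonal argument, each is attained along a nonrandom subsequence on which $L_{n,j}$ converges for all $j\ge2$. By Lemma 1, $D_n(f)$ converges stably along these subsequences to random laws whose $m$-th cumulants are $\kappa_mx$ and $\kappa_my$. The stable limit is unique, so $x=y$. Thus $L_{n,m}$ converges, and Lemma 2 gives (a).

Finally, (5) is equivalent to $\lambda=1$. If $\lambda<1$ and $f\in F$, then $\Gamma_\lambda$ has compact support and variance $\sigma^2$. It is therefore not Gaussian on $\{\sigma>0\}$. $\square$

We now measure the error of the Gaussian approximation. Let $\Phi$ be the standard normal distribution function. For nontrivial $f\in F$, put $G_n(x)=K_n((-\infty,\sigma_nx])$ and
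$$\Delta_n=\sup_x|G_n(x)-\Phi(x)|,\qquad\Delta_n^*=\inf_{y\in\mathbb R,\,v>0}\ \sup_x\Big|G_n(x)-\Phi\Big(\frac{x-y}v\Big)\Big| .$$

**Theorem 2.** *Assume (1)–(3).*

*(a) Let $n\ge0$ and let $f:S\to\mathbb R^p$ be Borel with $\nu(|f|^3)<\infty$. Almost surely on $\{\det\Sigma_n>0\}$,*
$$\sup_A|K_n(A)-\mathcal N_p(0,\Sigma_n)(A)|\le190\,p^{1/4}\beta_n\,\rho_n,\qquad\beta_n=\int|\Sigma_n^{-1/2}x|^3\,\eta_n(dx),$$
*where the supremum is over convex Borel sets.*

*(b) Let $f\in F$ be nontrivial. Almost surely on $\{\sigma>0\}$,*
$$0<\liminf_n\frac{\Delta_n^*}{\rho_n}\le\limsup_n\frac{\Delta_n}{\rho_n}<\infty .$$

**Proof.** (a) Since $\beta_n\ge p^{3/2}$, we may suppose $\rho_n\le1$. Fix $\omega$ and use Lemma 3. After a linear change of variables, we may also suppose $\Sigma_n=I_p$.

Fix a convex Borel set $A$ and let $\chi(v)=\mathcal N_p(0,vI_p)(A)$. The derivative in $v$ of the log-density of $\mathcal N_p(0,vI_p)$ is $l=|x|^2/(2v^2)-p/(2v)$. Under this law, $l^2$ has mean $p/(2v^2)$ and $|\partial_vl|$ has mean at most $3p/(2v^2)$. Hence
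$$|\chi'(1)|\le p,\qquad|\chi''(v)|\le8p\quad\text{for }v\ge1/2 .$$
It follows that
$$\Big|\mathsf P\Big(d_n\sum_jV_j\xi_j\in A\Bigm|V\Big)-\chi(1)-\chi'(1)(W_2-1)\Big|\le165\,p^{1/4}\beta_nW_3+8p(W_2-1)^2.$$
Indeed, if $W_2\ge1/2$, then (12) puts the conditional probability within $58p^{1/4}\beta_nW_3W_2^{-3/2}$ of $\chi(W_2)$, and Taylor's formula applies to $\chi$. If $W_2<1/2$, the left side is at most $1+p\le8p(W_2-1)^2$.

Taking expectations and using Lemma 3,
$$|K_n(A)-\chi(1)|\le165p^{1/4}\beta_n\rho_n+25p\rho_n^2\le190p^{1/4}\beta_n\rho_n .$$

(b) Fix $\omega\in\{\sigma>0\}$ outside the null sets of the preceding results and of the Claim below. Constants $C$ may now depend on $\omega$. The sequence $\beta_n$ is bounded, so (a) gives the upper bound.

For the lower bound, we first expand $\widehat G_n(t)=\widehat K_n(t/\sigma_n)$. Let $\gamma_n$ be the skewness of $\eta_n$, so that $\gamma_n\to\gamma:=\kappa_3/\sigma^3$. For all real $u$,
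$$\big|\psi_n(u/\sigma_n)-\exp\{-u^2/2+\gamma_n(iu)^3/6\}\big|\le Cu^4 .$$
For $|u|\le1$ this is Taylor's formula, and otherwise it holds because both terms have modulus at most $1$. Taking products and using $W_3^2\le W_2W_4$,
$$\Big|\prod_j\psi_n\Big(\frac{td_nV_j}{\sigma_n}\Big)-e^{-W_2t^2/2}\Big\{1+\frac{\gamma_n(it)^3W_3}6\Big\}\Big|\le Ct^4W_4+Ct^6W_3^2e^{-W_2t^2/2}\le Ct^4W_4 .$$

Suppose $\rho_n\le1$. By Taylor's formula and Lemma 3(b),
$$|\mathsf Ee^{-W_2t^2/2}-e^{-t^2/2}|\le C(t^2+t^4)\rho_n^2 .$$
Considering $v\le2$ and $v>2$ separately shows that $\sqrt v\,|e^{-vt^2/2}-e^{-t^2/2}|\le2(1+t^2)|v-1|$ for all $v\ge0$. So, by the Cauchy–Schwarz inequality,
$$\mathsf E\big\{W_3|e^{-W_2t^2/2}-e^{-t^2/2}|\big\}\le2(1+t^2)\{\mathsf EW_4\cdot\mathsf E(W_2-1)^2\}^{1/2}\le C(1+t^2)\rho_n^{5/3}.$$
Altogether, whenever $\rho_n\le1$,
$$\big|\widehat G_n(t)-e^{-t^2/2}\{1+\epsilon_n(it)^3\}\big|\le C(t^2+|t|^5)\rho_n^{4/3}\qquad\text{for all }t,\tag{13}$$
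where $\epsilon_n=\gamma_n\mathsf EW_3/6=\gamma\rho_n/6+o(\rho_n)$ by Lemma 3(a).

Assume, for a contradiction, that $\Delta_n^*=o(\rho_n)$ along a subsequence. Passing to a further subsequence, we may suppose that $L_{n,m}\to L_{\infty,m}$ for all $m\ge2$. There are two cases.

First, let $L_{\infty,3}>0$. Since $L_{n,m}\ge(w_n^*)^m\ge L_n^m$, every $L_{\infty,m}$ is positive. By Lemma 1, $K_n$ converges to a law with a nonzero cumulant of order at least $3$. But $\rho_n$ is bounded, so $\Delta_n^*\to0$. The limit of $K_n$ is then a weak limit of Gaussian laws, and so it is Gaussian. This is a contradiction.

Second, let $L_{\infty,3}=0$, so that $\rho_n\to0$ along the subsequence. Let $Z\sim\mathcal N(0,1)$, and take a real Schwartz function $\varphi$ with
$$\mathsf E\varphi'(Z)=\mathsf E\varphi''(Z)=0,\qquad\mathsf E\varphi'''(Z)=1 .$$
Such a function exists because these three functionals are integrals against linearly independent Hermite polynomials. By (13) and Fourier inversion,
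$$\int\varphi\,dG_n=\mathsf E\varphi(Z)+\gamma\rho_n/6+o(\rho_n).$$

Choose $y_n$ and $v_n$ with $\sup_x|G_n(x)-\Phi((x-y_n)/v_n)|=o(\rho_n)$. Since $\Delta_n=O(\rho_n)$, evaluation at $x=0$ and $x=1$ gives $|y_n|+|v_n-1|=O(\rho_n)$. Integration by parts, Taylor's formula and $\mathsf E\{Z\varphi'(Z)\}=\mathsf E\varphi''(Z)$ now yield
$$\int\varphi\,dG_n=\mathsf E\varphi(y_n+v_nZ)+o(\rho_n)=\mathsf E\varphi(Z)+o(\rho_n).$$
Hence $\gamma=0$. In this case $\liminf_nL_n=0$, so the following Claim provides the contradiction.

**Claim:** If $\liminf_nL_n=0$ and $f\in F$, then $P(\sigma>0,\ \kappa_3=0)=0$.

**Proof of the Claim:** Put $\theta=\mu\circ g^{-1}$, and work along a nonrandom subsequence on which $L_n\to0$. Let $h:\mathbb R\to\mathbb R^p$ be Borel and bounded on the range of $g$, and let $\Psi$ be a polynomial on $\mathbb R^p$.

We have $\alpha(\cdot)(h\circ g)=h\circ g$ $\nu$-a.s. and $w_n^*\to0$. By (9), the conditional law of $D_n(h\circ g)=d_n\{\theta_n(h)-\theta(h)\}$ converges a.s. to $\mathcal N_p(0,\operatorname{Cov}_\theta h)$. Moreover, the $\mathcal F_n$-measurable maps
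$$x\mapsto d_n\{\Psi(\theta_n(h))-\Psi(\theta_n(h)-x/d_n)\}$$
converge a.s., locally uniformly, to $x\mapsto\nabla\Psi(\theta(h))\cdot x$. Thus the conditional law of $d_n\{\Psi(\theta_n(h))-\Psi(\theta(h))\}$ converges a.s. to $\mathcal N(0,T)$, where
$$T=\operatorname{Var}_\theta\{\nabla\Psi(\theta(h))\cdot h\}.$$
On $\{T>0\}$, the largest atom of this conditional law tends to $0$, and so $P(\Psi(\theta(h))=0\mid\mathcal F_n)\to0$. By martingale convergence,
$$P\big(\Psi(\theta(h))=0,\ T>0\big)=0.\tag{14}$$

Take first $h=1_{(-\infty,t]}$ and $\Psi(x)=x-1/6$. Then (14) shows that, a.s.,
$$\theta((-\infty,t])\ne1/6\qquad\text{for all rational }t.\tag{15}$$
Take next $h(y)=(y,y^2,y^3)$ and $\Psi(x)=x_3-3x_1x_2+2x_1^3$. Then $\Psi(\theta(h))=-\kappa_3$, and $T$ is the $\theta$-variance of
$$y\mapsto(y-\mu(f))^3-3\sigma^2(y-\mu(f)).$$
Suppose $\sigma>0$ and $\kappa_3=T=0$. This function then has mean and variance zero, so $\theta$ is concentrated on $\mu(f)$ and $\mu(f)\pm\sqrt3\,\sigma$. The mean and variance of $\theta$ force each outer point to have mass $1/6$, which (15) excludes. Hence $T>0$ a.s. on $\{\sigma>0,\kappa_3=0\}$, and (14) proves the Claim. $\square$

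We finally consider power-law weights, that is,
$$n^br_n\to c\qquad\text{for some }b>1/2\text{ and }c>0.\tag{16}$$
Comparing sums with integrals gives
$$L_n\sim\frac{(2b-1)^{3/2}}{3b-1}\,n^{-1/2},\qquad\frac1{d_n}\sim\frac c{\sqrt{2b-1}}\,n^{1/2-b},\qquad w_n^*=O(n^{-1/2}).\tag{17}$$
Thus $\rho_n$ has order $n^{-\min(1/2,\,b-1/2)}$. In this case the leading error term can be computed. No non-lattice condition is required, so indicator functions are covered.

**Theorem 3.** *Assume (1), (2) and (16), and let $f\in F$ be nontrivial. Almost surely on $\{\sigma>0\}$, the skewness $\gamma=\kappa_3/\sigma^3$ is nonzero and*
$$\sup_x\Big|G_n(x)-\Phi(x)-\frac{\gamma\rho_n}6(1-x^2)\Phi'(x)\Big|=o(\rho_n).$$
*In particular, $\Delta_n/\rho_n\to|\gamma|/(6\sqrt{2\pi})$ a.s. on $\{\sigma>0\}$.*

**Proof.** The Claim gives $\gamma\ne0$. The main task is to bound $\widehat G_n$ at high frequencies, which we do by conditioning at a later time $m$.

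Let $B$ be the oscillation of $g$, and let $\xi,\xi'$ be independent with law $\eta_m$. Then
$$|\psi_m(x)|^2=\mathsf E\cos\{x(\xi-\xi')\}\le1-\sigma_m^2x^2+B\sigma_m^2|x|^3 .$$
Using the variables of Lemma 3 at time $m$, we obtain
$$\prod_j|\psi_m(ud_mV_j)|\le\exp\{-\sigma_m^2u^2(W_2-B|u|W_3)/2\}.$$
By (17) and Lemma 3(b)–(c), the event $\{W_2\ge1/2,\ W_3\le2\rho_m\}$ has probability $1-O(\rho_m^2)$. Hence, with a nonrandom constant $C$,
$$|\widehat K_m(u)|\le e^{-\sigma_m^2u^2/8}+C\rho_m^2\qquad\text{if }|u|\rho_m\le1/(8B).$$

Let $n<m$. The bounded martingales $a_k(g)$ and $a_k(g^2)$ have increments $O(r_k)$, so $E\{(\sigma_m^2-\sigma_n^2)^2\mid\mathcal F_n\}\le C/d_n^2$. Therefore $P(\sigma_m^2<\sigma_n^2/2\mid\mathcal F_n)\le C\rho_n^2/\sigma_n^4$. Since $D_n(f)-(d_n/d_m)D_m(f)$ is $\mathcal F_m$-measurable,
$$|\widehat K_n(ud_m/d_n)|\le E\{|\widehat K_m(u)|\mid\mathcal F_n\}\le e^{-\sigma_n^2u^2/16}+C\rho_m^2+C\rho_n^2/\sigma_n^4.\tag{18}$$
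By continuity, the resulting bound on $\widehat K_n$ holds a.s. simultaneously for all $n<m$ and all $u$ with $|u|\rho_m\le1/(8B)$.

Fix $\omega\in\{\sigma>0\}$ outside the exceptional sets, and fix $A>0$. For $\rho_n^{-1/20}\le|t|\le A/\rho_n$, take $m=Nn$ and $u=td_n/(\sigma_nd_m)$, where $N\ge2$ is an integer. By (17),
$$|u|\rho_m\le\frac A{\sigma_n}\,\frac{\rho_m/d_m}{\rho_n/d_n}\to\frac A\sigma\,N^{-\min(b,\,2b-1)} .$$
Choose $N$ so that this limit is less than $1/(8B)$. As $d_n/d_m\to N^{1/2-b}$, the quantity $|u|$ is at least a positive multiple of $\rho_n^{-1/20}$. Thus (18) gives
$$\sup\big\{|\widehat G_n(t)|:\rho_n^{-1/20}\le|t|\le A/\rho_n\big\}=O(\rho_n^2).\tag{19}$$

Let $\Phi_n(x)=\Phi(x)+\epsilon_n(1-x^2)\Phi'(x)$, with $\epsilon_n$ as in (13). Its Fourier–Stieltjes transform is $\widehat\Phi_n(t)=e^{-t^2/2}\{1+\epsilon_n(it)^3\}$. Esseen's smoothing inequality ([15], Section XVI.3) gives
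$$\sup_x|G_n(x)-\Phi_n(x)|\le\frac1\pi\int_{|t|\le A/\rho_n}\frac{|\widehat G_n(t)-\widehat\Phi_n(t)|}{|t|}\,dt+\frac{24\rho_n}{\pi A}\sup_x|\Phi_n'(x)| .$$
By (13), the range $|t|\le\rho_n^{-1/20}$ contributes $O(\rho_n^{13/12})$ to the integral. By (19), the remaining range contributes $O(\rho_n^2\log(1/\rho_n))$. Divide by $\rho_n$, let $n\to\infty$, and then let $A\to\infty$. Since $\epsilon_n=\gamma\rho_n/6+o(\rho_n)$, the expansion follows. The last assertion uses $\sup_x|1-x^2|\Phi'(x)=1/\sqrt{2\pi}$. $\square$

Three examples illustrate the different regimes. In each, (1)–(2) hold and $f\in F$ is nontrivial. Statements on $\Delta_n$ hold a.s. on $\{\sigma>0\}$.

**Example 1.** For Dirichlet sequences, and more generally in ([1], Example 1), condition (16) holds with $b=c=1$. Then $\rho_n\sim2/\sqrt n$ and
$$\sqrt n\,\Delta_n\to\frac{|\gamma|}{3\sqrt{2\pi}}.$$
The factor $2$ agrees with Weng's second-order analysis of the Bayesian bootstrap [16].

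In ([1], Example 3), $b=2$. There $a_n(f)-\mu(f)$ has order $n^{-3/2}$, but $\rho_n\sim(3\sqrt3/5)\,n^{-1/2}$. The faster concentration does not improve the order of the Gaussian approximation.

At the other extreme, let $r_n=(n+3)^{-1/2}/\log(n+3)$. Then $L_n=o(n^{-1/2})$, yet $d_n^2\sim\log n$. So $\Delta_n$ and $\Delta_n^*$ have exact order $(\log n)^{-1/2}$.

**Example 2.** Let $r_n=\exp\{-(n+1)^\vartheta\}$ with $0<\vartheta<1$. Then $\sum_{k\ge n}r_k^m\sim r_n^mn^{1-\vartheta}/(m\vartheta)$, and $\rho_n$ has order $n^{-(1-\vartheta)/2}$. Hence $K_n\to\mathcal N(0,\sigma^2)$ weakly a.s., and $\Delta_n$ has exact order $n^{-(1-\vartheta)/2}$.

**Example 3.** Let $r_n=\lambda^{n+1}$ with $0<\lambda<1$. Condition (5) fails, but $L_n=\ell_3(\lambda)$ for all $n$, so $K_n\to\Gamma_\lambda$ weakly a.s. If $\alpha(x)=\delta_x$ and $f=1_A$, the limit is an affine image of a Bernoulli convolution with bias $\mu(A)$. For $\lambda<1/2$, it is carried by a Cantor set of Lebesgue measure zero.

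If instead $r_{2k}=r_{2k+1}=2^{-k-1}$, then $L_n$ alternates between the distinct values $\frac{16}7(3/8)^{3/2}$ and $\frac97(3/5)^{3/2}$. By Theorem 1, $D_n(f)$ has no stable limit.
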